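# Limits of observer-independent self-triggered output feedback control based on hybrid Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic self-triggered control (STC) based on hybrid Lyapunov functions remains stabilizing when the plant state is replaced by the state of any asymptotically stable observer. We show that its saving of transmissions does not carry over. Consider any deterministic mechanism that reads observed Lyapunov values and whose convergence follows from the hybrid Lyapunov bounds. On every continuously differentiable plant that meets the standard assumptions and one of three further conditions, some observer makes the mechanism transmit, on average, at least as often as the best time-triggered schedule for the same bounds. One sufficient condition is a quadratic Lyapunov function with a positive certified decay rate. The observer needs one auxiliary state or, for a class of plants, only a time-varying gain. If the open-loop equilibrium is hyperbolic, an observer can also imitate small convergent solutions of any other plant, even for mechanisms that read the entire estimate. The resulting loss against state feedback is unbounded for linear plants of order three. Two converse results show how a plant model or a known observer rate restores the savings.

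## 1. Introduction

In networked control systems, self-triggered control (STC) serves to save transmissions. At each transmission, a mechanism inspects the available state information and schedules the next one (Heemels et al., 2012). The additional effort pays off if fewer transmissions result than with a schedule that is fixed in advance.

For nonlinear plants, fixed schedules can be certified by hybrid Lyapunov functions (Carnevale et al., 2007; Nešić et al., 2009). Such certificates describe a worst case. The dynamic STC mechanisms of Hertneck and Allgöwer (2021) monitor the Lyapunov function and lengthen the intervals when the actual plant behaves better.

Output feedback STC for linear plants is treated by Almeida et al. (2014) and Gleizer and Mazo (2020). Hertneck and Allgöwer (2023), called HA23 below, extend dynamic STC to nonlinear output feedback. Their mechanism is designed without reference to the observer and stabilizes the loop with any asymptotically stable one. Its only guarantee on communication is a minimum interval $t_{\min}$, although simulations show much longer intervals after the observer transient. One may therefore hope for a stronger guarantee, at least on plants for which state feedback STC works well.

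Measurement errors are known to affect triggering. Small noise can destroy the minimum inter-event time of common event-triggered schemes (Borgers and Heemels, 2014), which can be repaired if a noise bound is known (Scheres et al., 2022). The closest lower bound that we know is due to Antunes and Hespanha (2023). For linear plants and under technical assumptions, they construct disturbances that prevent event-triggered control from improving on periodic control. We are not aware of a lower bound for a disturbance-free loop whose only imperfection is a convergent observer.

In this paper, we determine how far the guarantee of HA23 can be improved for deterministic mechanisms.

- For mechanisms certified by the hybrid Lyapunov bounds, the best average interval that can be guaranteed for all observers is that of time-triggered control. This holds for each individual plant satisfying one of three conditions, and not just for a worst-case plant (Theorem 1).
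- If the open-loop equilibrium is hyperbolic, reading the whole estimate does not help a mechanism that must also stabilize a worse plant (Theorem 2).
- A mechanism that knows the plant can match the average interval of any stabilizing state feedback mechanism with intervals in the certified range, with every observer (Theorem 3).

The lower bounds use observer errors that imitate a worse plant. This resembles a replay attack (Mo and Sinopoli, 2009), except that the false data must converge to the true state.

Section 2 describes the setup and Section 3 collects preliminaries. Section 4 states the results, Section 5 gives examples and Section 6 concludes. The proofs are in Appendix A.

### Notation and definitions

The Euclidean norm is $|\cdot|$, and $\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ are the usual classes of comparison functions. A function is *quadratic* if it is a positive definite quadratic form. The group of real $n_x\times n_x$ matrices with positive determinant is $GL^+$. The letter $c$ denotes positive constants that may change between occurrences.

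## 2. Setup

We consider the plant and the sampled controller

$$\dot x_p=f_p(x_p,\hat u),\qquad y=g_p(x_p),\qquad \hat u(t)=g_c(x_o(t_j))\ \text{ for } t\in[t_j,t_{j+1}),\tag{1}$$

where $x_p\in\mathbb R^{n_x}$, $x_o$ is an estimate of $x_p$, and $t_0=0$. We take $f_p$, $g_p$ and $g_c$ to be continuously differentiable, whereas HA23 requires only continuity of $f_p$. We write

$$\tau_j=t_{j+1}-t_j,\qquad x_j=x_p(t_j),\qquad z_j=x_o(t_j),$$

and call $z_j$ the $j$-th *reading*. Let $F(x,z,t)$ be the plant state at time $t$, starting from $x$ with the constant input $g_c(z)$.

A *mechanism* is a sequence of maps $\tau_j=\Gamma_j(z_0,\dots,z_j)$ with a common positive lower bound $\underline\tau$. This includes dynamic variables of any dimension.

An *observer* is a possibly time-varying system driven by $(\hat u,y)$, with output $x_o$, state $\chi\in\mathbb R^{n_x}$ and, optionally, an auxiliary state $s\in\mathbb R$.

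**Definition 1.** An observer is *admissible* if there is $\beta_o\in\mathcal{KL}$ such that

$$|x_o(t)-x_p(t)|\le\beta_o\big(|\chi(0)-x_p(0)|+|s(0)|,\,t\big)$$

for all initial conditions and all piecewise constant inputs, as long as $x_p$ exists.

HA23 writes the observer in time-invariant form with $x_o=\chi$ and without $s$, but its stability proof uses only the error bound. Remark 2 transfers our lower bound to that narrower form.

The *guaranteed average interval* $\mathcal T(\Gamma)$ of a mechanism is the infimum of $\liminf_{j\to\infty}t_j/j$ over all admissible observers and all complete closed-loop solutions. Our goal is to find out how large it can be on a given plant.

## 3. Preliminaries

### 3.1 Hybrid Lyapunov functions

Let $f(x,e)=f_p(x,g_c(x+e))$. We use the assumption of HA23.

**Assumption 1.** There are locally Lipschitz functions $V$ and $W$, each bounded above and below by $\mathcal K_\infty$ functions of the norm, and a continuous function $H\ge0$. There are parameter sets $(\epsilon_i,\gamma_i,L_i)$, $i=1,\dots,n_p$, with $\gamma_i,L_i>0$ and $\epsilon_1>0$, such that almost everywhere

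$$\langle\nabla W(e),-f(x,e)\rangle\le L_iW(e)+H(x,e),$$
$$\langle\nabla V(x),f(x,e)\rangle\le-\epsilon_iV(x)-H^2(x,e)+\gamma_i^2W^2(e).$$

Fix $\delta\in(0,1)$. Put $\Lambda_1=L_1+\epsilon_1/2$ and $\Lambda_i=\max\{L_i+\epsilon_i/2,1-\delta\}$ for $i\ge2$. Define

$$h_i=\delta\,T_{\max}(\gamma_i,\Lambda_i),\qquad T_{\max}(\gamma,\Lambda)=\int_0^\infty\frac{d\phi}{\gamma(\phi^2+1)+2\Lambda\phi},$$

and set $t_{\min}=h_1$ and $t_{\max}=\max_ih_i$. By Proposition 1 of HA23, $F$ is defined for $t\le t_{\max}$, and there is $c_0>0$ with

$$V(F(x,z,t))\le e^{-\epsilon_it}V(x)+c_0W^2(z-x),\qquad 0\le t\le h_i.\tag{2}$$

In particular, $f_p(0,g_c(0))=0$. Let $A$ be the Jacobian of $f_p(\cdot,g_c(0))$ at the origin. The best growth factor that (2) provides for an interval $\tau\in(0,t_{\max}]$ is

$$\rho(\tau)=\min\{e^{-\epsilon_i\tau}:h_i\ge\tau\}.$$

**Definition 2.** Let $\epsilon_{\rm ref}\in[0,\epsilon_1]$. A mechanism is *certified with rate* $\epsilon_{\rm ref}$ if the following hold.

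1. It uses the readings only through the values $v_j=V(z_j)$, and $\tau_j\le t_{\max}$.
2. Whenever it is fed nonnegative values with $v_{j+1}\le\rho(\tau_j)v_j$ for all $j$, we have $v_j\to0$ and $\sup_je^{\epsilon_{\rm ref}t_j}v_j<\infty$.

Thus, a mechanism is certified if its convergence under state feedback follows from (2).

### 3.2 The time-triggered benchmark

Define $\bar h$ by the linear program

$$\frac1{\bar h}=\min\Big\{\sum_i\frac{q_i}{h_i}\ :\ q_i\ge0,\ \sum_iq_i=1,\ \sum_iq_i\epsilon_i\ge\epsilon_{\rm ref}\Big\}.\tag{3}$$

Here $q_i$ is the fraction of time spent with parameter set $i$. The next lemma is the familiar averaging argument for stable and unstable modes, cf. Zhai et al. (2001).

**Lemma 1.** Let Assumption 1 hold.

(i) If $\tau_j\in[\underline\tau,t_{\max}]$ and $e^{\epsilon_{\rm ref}t_j}\prod_{k<j}\rho(\tau_k)$ is bounded, then $\limsup t_j/j\le\bar h$.

(ii) For each $h<\bar h$, some periodically repeated list of intervals has mean above $h$, is certified with rate $\epsilon_{\rm ref}$, and yields $x_p(t)\to0$ with every admissible observer.

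### 3.3 Errors that an observer can produce

**Assumption 2.** The plant has an admissible observer $\dot\chi=f_o(\chi,\hat u,y)$, $x_o=\chi$, with $f_o$ continuous.

For $\lambda>0$ and a continuous function $D$ with $D(0)=0$, the modified observer

$$\dot\chi=f_o(\chi,\hat u,y),\qquad\dot s=-\lambda s,\qquad x_o=\chi+D(s)\tag{4}$$

is admissible as well.

**Lemma 2.** Let Assumption 2 hold, let $\tau_j\ge\underline\tau$, and let $d_j\to0$ in $\mathbb R^{n_x}$. For any $\lambda>0$ there is $D$ such that (4), started at $\chi(0)=x_p(0)$ and $s(0)=1$, gives $x_o(t_j)-x_p(t_j)=d_j$ for all $j$ and every input. If $|d_j|=O(e^{-\mu t_j})$ with $\mu\ge0$, then the error is $O(e^{-\mu t})$.

The last lemma is an application of the Lyapunov–Perron method (Coppel, 1978). It does not require the plant to be open-loop stable.

**Lemma 3.** Let Assumption 1 hold, and let $\mu\ge0$ be such that no eigenvalue of $A$ has real part $-\mu$. There is $r>0$ with the following property. If $\tau_j\ge\underline\tau$, $z_j\to0$ and $|z_j|\le re^{-\mu t_{j+1}}$, then the plant with input $g_c(z_j)$ on $[t_j,t_{j+1})$ has a solution that tends to zero. If $f_p$ and $g_c$ are linear, $r$ is arbitrary.

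## 4. Limits of dynamic output feedback STC

### 4.1 Recap: the mechanism of HA23

The mechanism stores the previous $m-1$ values of $v_j$ in a variable $\eta$, truncated at $V_{\max}$ and discounted at a rate $\epsilon_{\rm ref}\in(0,\epsilon_1]$. It forms $C_j=\frac1m(v_j+\sum_k\eta_k)$. If $v_j\le C_j\le V_{\max}$, it seeks the largest $\tau_j$ with

$$\tau_j\le h_i\quad\text{and}\quad e^{-\epsilon_i\tau_j}v_j\le e^{-\epsilon_{\rm ref}\tau_j}C_j\qquad\text{for some }i\ge2.\tag{5}$$

If the test fails or the result is below $t_{\min}$, it uses $t_{\min}$.

This mechanism is certified with rate $\epsilon_{\rm ref}$. Indeed, if $v_{j+1}\le\rho(\tau_j)v_j$, then the maximum of $v_j$ and the entries of $|\eta|$ is multiplied by at most $e^{-\epsilon_{\rm ref}\tau_j}$ in each step.

### 4.2 Lower bounds

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\epsilon_{\rm ref}\in[0,\epsilon_1]$. Suppose that at least one of the following is true:

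(a) no level set of $g_c$ has a bounded connected component;

(b) $A$ has no eigenvalue on the imaginary axis;

(c) $V$ is quadratic and $\epsilon_{\rm ref}>0$.

Then, for every mechanism certified with rate $\epsilon_{\rm ref}$, there are an admissible observer of the form (4) and an initial condition such that $x_p(t)\to0$ and

$$\limsup_{j\to\infty}\ t_j/j\le\bar h.\tag{6}$$

Consequently, the supremum of $\mathcal T(\Gamma)$ over these mechanisms equals $\bar h$, and periodic schedules approach it.

The proof is given in Appendix A.2.

**Remark 1.** The plant enters $\bar h$ only through the parameter sets. However much better it behaves than (2) predicts, no certified mechanism can turn this into a guarantee for all observers. If $\epsilon_{\rm ref}=\epsilon_1>\epsilon_i$ for all $i\ge2$, then $\bar h=t_{\min}$, so the bound of HA23 cannot be improved even on average. The unfavorable observer depends on the mechanism, and a particular observer may still perform well.

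**Remark 2.** Time-invariant observers of plant order suffice after a small extension of the plant. Append a measured state $\dot w=-\lambda w$ with $\lambda\ge\max_i\epsilon_i$, which the controller ignores. By the Cauchy–Schwarz inequality, Assumption 1 persists with the same parameter sets for

$$V+w^2,\qquad(W^2+e_w^2/\lambda)^{1/2},\qquad(H^2+\lambda w^2)^{1/2}.$$

With $s=w-w_o$, the observer (4) becomes

$$\dot x_o=f_o(x_o-D(s),\hat u,y)-\lambda sD'(s),\qquad\dot w_o=-\lambda w_o.$$

For the function $D$ from Lemma 2, the right-hand side is continuous. Started at $w=1$ and $w_o=0$, this observer gives the readings $(z_j,0)$. Hence (6) holds for the extended plant with an observer of exactly the form used in HA23.

Condition (a) holds, for example, for linear controllers with fewer inputs than states. In this case, the observer can hide its error from the input, which gives stronger conclusions.

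**Proposition 1.** In case (a) of Theorem 1, let $V$ be quadratic.

(i) Inequality (6) can be achieved from every $x_p(0)$, with an observer error of order $O(e^{-\epsilon_{\rm ref}t/2})$.

(ii) Suppose that $n_x\ge2$, $f_p=A_0x_p+\varphi(\hat u,y)$ and $y=C_0x_p$, with $(A_0,C_0)$ observable. Then the observer in (i) can be taken to be

$$\dot x_o=A_0x_o+\varphi(\hat u,y)+K(t)(y-C_0x_o)\tag{7}$$

with a bounded measurable gain $K$.

(iii) Suppose that $g_c$ is linear and $W(e)\le c|e|$. Suppose also that Assumption 2 holds with $\beta_o(r,t)=ce^{-\mu t}r$, where $2\mu>\max_i\epsilon_i$. For every bounded set of initial conditions $(x_p(0),\chi(0))$, a single admissible observer with $s(0)=1$ gives the same transmission times on the whole set, and they satisfy (6).

One might try to escape Theorem 1 by reading the whole estimate, or by proving stability without (2). The next result covers both attempts.

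**Theorem 2.** Let Assumptions 1 and 2 hold, and let $A$ have no eigenvalue on the imaginary axis. There is $r>0$ such that the following holds for every mechanism $\Gamma$. Every sequence $z_j\to0$ with $|z_j|\le r$ is the sequence of readings for some admissible observer and some initial condition. If $f_p$ and $g_c$ are linear, $r$ is arbitrary.

In particular, suppose that $\Gamma$, applied with exact state measurements to any other plant of order $n_x$, has a solution with transmission times $t_j'$ and sampled states $x'_j\to0$, $|x_j'|\le r$. Then $\mathcal T(\Gamma)\le\liminf t_j'/j$ on the given plant.

### 4.3 Information that restores the savings

The lower bounds arise because the mechanism cannot tell a bad plant from a bad observer. Knowledge of either one removes the obstruction. We first consider a known plant.

**Theorem 3.** Let Assumption 1 hold, and let $r,h^*>0$ and $\kappa\in\mathcal K$. Suppose that for each $|x|\le r$ there are intervals in $[t_{\min},t_{\max}]$ along which the state feedback solution from $x$ satisfies

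$$|x_j|\le\kappa(|x|),\qquad x_j\to0,\qquad\liminf t_j/j\ge h^*.$$

Then there is a mechanism with intervals in $[t_{\min},t_{\max}]$ such that $x_p(t)\to0$ and $\liminf t_j/j\ge h^*$ for every admissible observer and every initial condition.

**Remark 3.** This is a separation principle for the average interval. It is an existence result and asserts convergence, but no $\mathcal{KL}$ bound. The proof uses finitely many open-loop plans on each compact set, in the spirit of Sontag (1999).

Next, the plant is known only through (2), but the observer is fast. As in Scheres et al. (2022), we use a threshold that dominates the error.

**Proposition 2.** Let Assumption 1 hold with $V$ quadratic, and let $0<\epsilon_{\rm ref}<\epsilon_1$ and $h\in(0,t_{\max}]$. There is a mechanism, certified with rate $\epsilon_{\rm ref}$ and depending only on $V$, $h$, $t_{\min}$ and $\epsilon_{\rm ref}$, that yields $x_p(t)\to0$ with every admissible observer. It uses $\tau_j=h$ for all large $j$ if

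- the observer error is $o(e^{-\epsilon_{\rm ref}t/2})$, and
- the Jacobian of $x\mapsto F(x,x,h)$ at $0$ has spectral radius below $e^{-\epsilon_{\rm ref}h/2}$.

Hence, when such an $h>\bar h$ exists, the order $O(e^{-\epsilon_{\rm ref}t/2})$ in Proposition 1(i) cannot be replaced by $o(e^{-\epsilon_{\rm ref}t/2})$.

## 5. Example

The robot arm from HA23 has the dynamics $\dot x_1=x_2$, $\dot x_2=-a\sin y+b\hat u$ with $y=x_1$. The level sets of its controller $b^{-1}(a\sin x_1-x_1-x_2)$ are graphs over the $x_1$-axis, so (a) holds. For quadratic $V$, Proposition 1(ii) applies. A two-state observer with suitable time-varying gains therefore reduces any certified mechanism to the time-triggered benchmark.

We now show that the loss against state feedback is unbounded. Let $\omega\ge30$ and $\Omega=\sqrt{4+\omega^2}$. For $\theta\in\{0,\omega\}$, consider the plant $P_\theta$ with state $x_p=(\zeta,w)\in\mathbb C\times\mathbb R\cong\mathbb R^3$,

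$$\dot\zeta=\zeta+(-2+\mathrm i\theta)\hat u,\qquad\dot w=-w,\qquad y=\zeta,\qquad g_c(\zeta,w)=\zeta.$$

Both plants are detectable and satisfy (a) and (b). Moreover,

$$\langle e,-f\rangle\le2|e|^2+\Omega|x||e|,\qquad2\langle x,f\rangle\le-2|x|^2+2\Omega|x||e|.$$

By Young's inequality, both satisfy Assumption 1 for every $\epsilon<1$ with

$$V=|x|^2,\qquad W=|e|/\Omega,\qquad H=|x|,\qquad L=2,\qquad\gamma=\Omega^2/\sqrt{1-\epsilon}.$$

Take $\delta=0.999$, $\epsilon_{\rm ref}=0.005$, $\epsilon_1=0.01$ and $\epsilon_2=1-\Omega^4/9$. Then $\gamma_2=3$ and $\Lambda_2=0.001$. The bounds $\frac{\pi}{2(\gamma+\Lambda)}\le T_{\max}\le\frac\pi{2\gamma}$ give

$$1.55<\omega^2t_{\min}<\pi/2,\qquad1/2<h_2<\log2.$$

The constraint in (3) forces $q_2<10^{-6}$, so $\bar h<1.001\,t_{\min}$.

*State feedback on $P_0$.* Here $\zeta(t_j+t)=(2-e^t)\zeta(t_j)$, so $v_{j+1}\le e^{-2\tau_j}v_j$ for $\tau_j\le h_2$. Apply the mechanism of HA23 with $m-1\ge\Omega^4/4$ and $x_p(0)\ne0$. For large $j$, the bound $V_{\max}$ is inactive and the window contains only measured values. If the last $m-1$ intervals are at least $h$, the inequality of arithmetic and geometric means gives

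$$\log(C_j/v_j)\ge1.99\,(m-1)h/2\ge2h(\epsilon_{\rm ref}-\epsilon_2).$$

By (5), $\tau_j\ge\min\{h_2,2h\}$. Starting from $h=t_{\min}$, we find that eventually all intervals equal $h_2>\omega^2t_{\min}/\pi$.

*Certified mechanisms on $P_0$.* By Theorem 1, each of them, including that of HA23, has an average interval below $1.001\,t_{\min}$ for some observer. By Propositions 1(i) and 2, errors of order $O(e^{-t/400})$ can cause this, whereas errors of order $o(e^{-t/400})$ permit the interval $h_2$.

*Arbitrary mechanisms on $P_0$.* On $P_\omega$ with exact measurements, put $\sigma=1-e^{-\tau_j}$. For any interval,

$$|\zeta(t_{j+1})|=e^{\tau_j}\,|1+(-2+\mathrm i\omega)\sigma|\,|\zeta(t_j)|\ge e^{\tau_j}\,\frac\omega\Omega\,|\zeta(t_j)|.$$

Convergence from $\zeta(0)\ne0$ thus requires

$$\limsup t_j/j\le\log(\Omega/\omega)\le2/\omega^2<1.3\,t_{\min}.$$

Any mechanism that is stabilizing for all plants with the above $V$, $W$, $H$, $g_c$ and parameter sets must stabilize $P_\omega$. By Theorem 2, it has $\mathcal T(\Gamma)<1.3\,t_{\min}$ on $P_0$. Its loss against state feedback therefore exceeds the factor $\omega^2/(1.3\pi)$, which is unbounded in $\omega$.

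## 6. Conclusion

Separating the design of a dynamic STC mechanism from that of the observer preserves stability, but not the saving of transmissions. Under the conditions of Theorem 1, the best guarantee of a certified mechanism is exactly that of a time-triggered schedule, on each individual plant. A plant model or a known observer rate can restore the savings. Randomized mechanisms are not covered by our results.

## Appendix A

Since $F$ is continuous and $F(0,0,t)=0$, there is $\psi\in\mathcal K_\infty$ with $\psi(r)\ge r$ and

$$|F(x,z,t)|\le\psi(\max\{|x|,|z|\}),\qquad0\le t\le t_{\max}.\tag{A.1}$$

For intervals up to $t_{\max}$, it thus suffices to prove convergence at the transmission times.

### A.1 Proofs of the lemmas

**Proof of Lemma 1.** (i) Assign to each interval an index $i$ that attains $\rho(\tau_k)$. Let $q_i^j$ be the fraction of $[0,t_j]$ covered by intervals with index $i$. These intervals have length at most $h_i$, so $j/t_j\ge\sum_iq_i^j/h_i$. The boundedness assumption gives $\sum_iq_i^j\epsilon_i\ge\epsilon_{\rm ref}-c/t_j$. Every limit point of $q^j$ is therefore feasible in (3), which proves the claim.

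(ii) If no $\epsilon_i$ exceeds $\epsilon_{\rm ref}$, then (3) is solved by a single index with $\epsilon_i=\epsilon_{\rm ref}=\epsilon_1>0$, and we repeat that interval. Otherwise, perturb an optimal $q$ so that $\sum_iq_i\epsilon_i>\epsilon_{\rm ref}$ and $q_i$ is proportional to $n_ih_i$ for integers $n_i\ge0$. The list with $n_i$ intervals of length $h_i$ has mean $(\sum_iq_i/h_i)^{-1}$, which can be made arbitrarily close to $\bar h$.

In both cases, the product of the factors $e^{-\epsilon_ih_i}$ over one period $T$ is below one and at most $e^{-\epsilon_{\rm ref}T}$. This gives certification. With an admissible observer, (2) contracts $V(x_p)$ over each period up to a term that tends to zero. ∎

**Proof of Lemma 2.** Let $p$ be smooth and supported in $(-\frac12,\frac12)$, with $p(0)=1$. Define

$$d(t)=\sum_jd_j\,p\big((t-t_j)/\underline\tau\big).$$

Then $d(t_j)=d_j$, and both $d$ and $\dot d$ tend to zero. Put $D(s)=d(-\lambda^{-1}\log s)$ for $s>0$ and $D(s)=0$ for $s\le0$. The functions $D(s)$ and $sD'(s)$, the latter taken as zero at $s=0$, are continuous. The stated initialization gives $\chi\equiv x_p$, so the error equals $d(t)$. ∎

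**Proof of Lemma 3.** Let $\Pi$ be the spectral projector of $A$ for the eigenvalues with real part below $-\mu$. Put $G(t)=e^{At}\Pi$ for $t\ge0$ and $G(t)=-e^{At}(I-\Pi)$ for $t<0$. Then $\|G(t)\|\le Me^{-\mu t-a|t|}$ for some $M,a>0$.

Let $\Delta(x,z)=f_p(x,g_c(z))-Ax$. Choose $R,b>0$ such that, for $|x|,|z|\le R$, the function $\Delta$ has Lipschitz constant $a/(4M)$ in $x$ and $|\Delta(0,z)|\le b|z|$. Set $r=\min\{R,aR/(4Mb)\}$ and $z(t)=z_j$ on $[t_j,t_{j+1})$.

The continuous functions $x$ on $[0,\infty)$ with $|x(t)|\le Re^{-\mu t}$ and $x(t)\to0$ form a complete metric space under the norm $\sup_te^{\mu t}|x(t)|$. Consider the map

$$x\mapsto\int_0^\infty G(\cdot-t')\,\Delta(x(t'),z(t'))\,dt'.$$

Its images have norm at most $\frac{2M}a\big(\frac{aR}{4M}+br\big)\le R$. They tend to zero, by this bound if $\mu>0$ and by dominated convergence if $\mu=0$. The map has Lipschitz constant $1/2$, and its fixed point is the required solution. In the linear case, $R$ is arbitrary and $b$ does not depend on it. ∎

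### A.2 Proofs of Theorems 1 and 2

We use the following observation. Suppose we have sequences with

$$\tau_j=\Gamma_j(z_0,\dots,z_j),\qquad x_{j+1}=F(x_j,z_j,\tau_j),\qquad d_j:=z_j-x_j\to0.\tag{A.2}$$

Take the observer from Lemma 2 and start the plant at $x_0$. By induction, the closed loop generates exactly these sequences. If they are reproduced up to index $j$, the mechanism selects $\tau_j$, the plant reaches $x_{j+1}$, and the observer reports $z_{j+1}$.

**Proof of Theorem 2.** Given $(z_j)$, define $\tau_j=\Gamma_j(z_0,\dots,z_j)$. Lemma 3 with $\mu=0$ provides $x_j\to0$ satisfying (A.2). For the last claim, take $z_j=x_j'$. ∎

**Proof of Theorem 1.** *Case (a).* Fix any $x_0$ and any $v_0>4V(x_0)$. Let the mechanism determine $\tau_j$ from $v_0,\dots,v_j$, and put

$$v_{j+1}=\rho(\tau_j)v_j,\qquad x_{j+1}=F(x_j,x_j,\tau_j).\tag{A.3}$$

By (2), $V(x_j)\le v_j/4$. Since the mechanism is certified, $v_j\to0$ and $e^{\epsilon_{\rm ref}t_j}v_j$ is bounded. Lemma 1(i) gives (6).

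The component of $\{z:g_c(z)=g_c(x_j)\}$ through $x_j$ is connected and unbounded, and $V$ is continuous and radially unbounded. Hence this component contains a point $z_j$ with $V(z_j)=v_j$. The readings $z_j$ and $x_j$ produce the same input, and both tend to zero. Thus (A.2) holds.

*Cases (b) and (c).* In case (b), take $\mu=0$. In case (c), take $\mu\in(0,\epsilon_{\rm ref}/2)$ such that no eigenvalue of $A$ has real part $-\mu$. For $v_0>0$, let the mechanism determine $\tau_j$ from the values

$$v_{j+1}=\min\{\rho(\tau_j)v_j,\ v_0e^{-2\mu t_{j+1}}\}.$$

Certification gives $e^{2\mu t_j}v_j\to0$. The second term is therefore minimal only finitely often, and $v_{j+1}=\rho(\tau_j)v_j>0$ for all large $j$. Since $e^{\epsilon_{\rm ref}t_j}v_j$ is bounded, Lemma 1(i) gives (6).

Choose any $z_j$ with $V(z_j)=v_j$. Then $z_j\to0$, and for small $v_0$ we have $|z_j|\le re^{-\mu t_{j+1}}$. In case (c), this uses that $V$ is quadratic and $\tau_j\le t_{\max}$. Lemma 3 provides $x_j\to0$ satisfying (A.2).

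The statement on the supremum follows from (6) and Lemma 1(ii). ∎

### A.3 Proof of Proposition 1

(i) In the construction for case (a), the triangle inequality for the norm $\sqrt V$ gives

$$\tfrac12\sqrt{v_j}\le\sqrt{V(d_j)}\le\tfrac32\sqrt{v_j}.\tag{A.4}$$

Hence $|d_j|=O(e^{-\epsilon_{\rm ref}t_j/2})$, and Lemma 2 applies.

(ii) We use Theorem 3 of Abdelgalil and Georgiou (2024). For a controllable pair $(A_1,B_1)$, any $T>0$ and any $M\in GL^+$, some gain makes $M$ the transition matrix of $A_1+B_1K(t)$ over $[0,T]$. The gain constructed there is piecewise continuous. By transposition and time reversal, the same holds for $A_0-K(t)C_0$.

We need a uniform bound on these gains. Let $\mathcal R_N$ be the set of transition matrices over time $\underline\tau/2$ for measurable gains with $\|K\|\le N$. Each $\mathcal R_N$ is compact by weak-star compactness of the gains, and their union is $GL^+$. By Baire's theorem, some $\mathcal R_N$ contains a nonempty open set $O$. Any compact subset of $GL^+$ is covered by finitely many translates $MO$. Concatenating the two corresponding gains, we see that its elements are transition matrices over time $\underline\tau$ for gains with a common bound.

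Since $n_x\ge2$, there are rotations $Q_j$ such that $M_j=(|d_{j+1}|/|d_j|)Q_j$ maps $d_j$ to $d_{j+1}$. By (A.3) and (A.4), the ratios $|d_{j+1}|/|d_j|$ lie in a compact subset of $(0,\infty)$. Thus the matrices $e^{-A_0(\tau_j-\underline\tau)}M_j$ lie in a compact subset of $GL^+$. Realize them on $[t_j,t_j+\underline\tau]$, and put $K=0$ on the rest of $[t_j,t_{j+1}]$.

The transition matrix $\Phi$ of the error of (7) then satisfies

$$\Phi(t_j,0)d_0=d_j,\qquad\|\Phi(t,0)\|\le c\,|d_j|/|d_0|\quad\text{for }t\in[t_j,t_{j+1}].$$

So (7) is admissible and, started at $z_0$, realizes (A.2).

(iii) By (a), there is $\nu$ with $g_c(\nu)=0$ and $V(\nu)=1$. For $V(\chi)<v$, let $\ell_0\in(0,2\sqrt v]$ be the positive root of $V(\chi+\ell_0\nu)=v$, and put

$$\ell(\chi,v)=\min\{1,\,2-2V(\chi)/v\}\,\ell_0.$$

Put $\ell=0$ otherwise. The function $\ell$ is continuous.

Generate $v_j$ and $\tau_j$ as in (A.3), with $v_0$ to be chosen. Let $\bar v$ be continuous and nonnegative, with $\bar v(0)=0$ and $\bar v(e^{-t_j})=v_j$. In (4), take $\lambda=1$ and replace the output by

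$$x_o=\chi+\ell(\chi,\bar v(s))\,\nu.$$

This observer is admissible, since $\ell\le2\sqrt{\bar v(s)}$. It satisfies $g_c(x_o)=g_c(\chi)$.

As long as the intervals $\tau_j$ are used, (2) gives

$$\frac{V(x_{j+1})}{v_{j+1}}\le\frac{V(x_j)}{v_j}+\frac{c\,e^{-2\mu t_j}}{v_{j+1}}.$$

With $\bar\epsilon=\max_i\epsilon_i$, we have $v_j\ge v_0e^{-\bar\epsilon t_j}$. Summing, and using $2\mu>\bar\epsilon$ and $\tau_j\in[\underline\tau,t_{\max}]$, we get $V(x_j)\le c\,v_j/v_0$. The observer bound then gives $V(\chi(t_j))\le c\,v_j/v_0$. The constant is uniform on the bounded set and independent of $v_0$.

For large $v_0$, we thus have $V(\chi(t_j))\le v_j/2$, so $V(z_j)=v_j$ and the mechanism selects $\tau_j$. The claim follows by induction. ∎

### A.4 Proof of Theorem 3

*Plans.* We may assume $\kappa(r')\ge r'$ for all $r'$. Choose $r=r_1>r_2>\dots$ with

$$\psi(3\kappa(r_{k+1}))\le r_k/2,$$

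which implies $r_k\to0$. For $|x|\le r_k$, cut the given sequence of intervals at some $N\ge1$ with

$$|x_N|\le r_{k+1}/2,\qquad t_N\ge(h^*-1/k)N.$$

Call this finite list a *plan of level $k$*. An execution of the plan *fails*, and is stopped, as soon as a reading exceeds $2\kappa(r_k)$ in norm. It also fails if its last reading exceeds $r_{k+1}$.

The readings depend continuously on the first reading and on the observer errors. The plan therefore succeeds if the first reading is near $x$ and the errors are small. By compactness, finitely many plans cover all first readings $|z|\le r_k$. They have a common length bound $N_k$ and a common positive error tolerance. Fix such an assignment of plans to readings.

*Mechanism.* Call $j$ a *decision index* if no plan is running at $j$. Let $a_j$ be the number of steps spent in failed plans so far.

- If $|z_j|>r_1$, use $t_{\min}$ once.
- Otherwise, start the plan for $z_j$ at the largest level $k$ with
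$$|z_j|\le r_k\quad\text{and}\quad k(a_j+N_k)\le j.$$
Use level $1$ if there is no such $k$.

*Failures are rare.* Fix an admissible observer and $k\ge2$. Since the errors tend to zero, only finitely many plans of level below $k$ fail. A failed plan of level $l\ge k$, started at $j$, leaves the counter at most at $a_j+N_l\le j/k$. Hence $\limsup a_j/j\le1/k$ along decision indices. As $k$ is arbitrary, $a_j=o(j)$.

*Convergence.* Fix $k$. For all large $j$, the following three facts hold:

- plans of level at most $k$ succeed;
- $l(a_j+N_l)\le j$ for all $l\le k+1$;
- the errors are at most $\min\{\kappa(r_{k+1}),r_k/2\}$.

We distinguish three cases at a decision index.

1. If $|z_j|>r_1$, steps of length $t_{\min}$ follow. By (2), a reading of norm at most $r_1$ occurs after finitely many of them.
2. If $r_{l+1}<|z_j|\le r_l$ with $l\le k$, the plan has level $l$ and ends with a reading of norm at most $r_{l+1}$.
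3. If $|z_j|\le r_{k+1}$, the plan has level at least $k+1$. All its readings except the last have norm at most $2\kappa(r_{k+1})$, so the corresponding plant states have norm at most $3\kappa(r_{k+1})$. By (A.1), the last reading has norm at most $r_k$, whether or not the plan fails.

Consequently, from some time on, all readings at decision indices have norm at most $r_k$. All steps then belong to plans of level at least $k$, and all readings have norm at most $2\kappa(r_k)$. Since $k$ is arbitrary, $z_j\to0$ and $x_j\to0$.

*Average interval.* Take $k\ge2$ with $1/k<h^*$. Among the first $n$ steps, boundedly many precede the time just found, and $o(n)$ belong to failed plans. At most $n/k$ belong to the running plan, since its level $l\ge k$ satisfies $lN_l\le n$. The remaining steps form complete plans with mean at least $h^*-1/k$. Therefore

$$\liminf t_n/n\ge(h^*-1/k)(1-1/k).$$

Letting $k\to\infty$ completes the proof. ∎

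### A.5 Proof of Proposition 2

Call $j$ an *alarm* if $v_j>e^{-\epsilon_{\rm ref}t_j}$. If $j$ is the $n$-th alarm, the steps $j,\dots,j+n-1$ are *forced* and have length $t_{\min}$. All other steps have length $h$.

If $v_{j+1}\le\rho(\tau_j)v_j$, then $e^{\epsilon_{\rm ref}t_j}v_j$ does not increase in forced steps and is at most one before unforced steps. So the mechanism is certified. With any admissible observer,

$$V(x_{j+1})\le e^{-\epsilon_1t_{\min}}V(x_j)+o(1).$$

For forced steps this is (2), and for unforced steps it follows from (A.1). Hence $x_j\to0$.

Now let the two additional conditions hold, and put $\xi_j=e^{\epsilon_{\rm ref}t_j/2}x_j$. Since $F$ is continuously differentiable,

$$\xi_{j+1}=B_{\tau_j}\xi_j+o(|\xi_j|)+o(1),$$

where $B_\tau$ is $e^{\epsilon_{\rm ref}\tau/2}$ times the Jacobian of $x\mapsto F(x,x,\tau)$ at $0$. By (2) and $\epsilon_{\rm ref}<\epsilon_1$, the matrix $B_{t_{\min}}$ is a strict contraction in the norm $\sqrt V$. By assumption, $B_h$ is a strict contraction in some norm. Unforced steps start from bounded $\xi_j$, so the whole sequence $\xi_j$ is bounded.

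Suppose there are infinitely many alarms. If all late steps are forced, then $\xi_j\to0$ and the alarms cease, a contradiction. Otherwise, let $k_n$ be the first unforced step after the $n$-th alarm. At least $n$ consecutive forced steps precede it, so $\xi_{k_n}\to0$. The steps from $k_n$ to the next alarm are unforced, and the contraction of $B_h$ keeps $\xi$ uniformly $o(1)$ along them, including at that alarm. But an alarm at $j$ requires $V(\xi_j+o(1))>1$, which is impossible for large $n$.

Thus there are finitely many alarms, and $\tau_j=h$ for all large $j$. ∎
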